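# Tails of Random Linear Programs and Empirical Estimates under Random Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the constraint matrix of a linear program is random, thin-tailed data can produce a heavy-tailed optimal value. We classify the possible tails for programs with an almost surely finite value in which each random parameter occupies one coefficient or, more generally, enters with rank one. For nondegenerate normal parameters, a tail either vanishes eventually, or has logarithm of order $-t^{2/k}$ with an integer $k$, or has order $t^{-\kappa}(\ln t)^j$ with an *integer* index $\kappa$. For independent parameters with densities of power or thin type (uniform, beta, gamma, lognormal, Pareto), a Pareto index is always an integer plus a sum of local exponents of distinct parameters.

We apply this to two-stage problems with random recourse and $s$ such parameters, normal, uniform or exponential. If the expected recourse is finite on a polytope containing the first-stage decisions, then the optimal value computed from $N$ independent observations has mean error $O(N^{-1/2}(\ln N)^{s/2})$. No variance or Lipschitz condition is needed. Both the integrality and this rate can fail when a single parameter enters with rank two.

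**Key words**

Stochastic linear programming, random recourse, distribution problem, heavy tails, Pareto index, empirical estimates, convergence rate

## 1 Introduction

Let $\xi=(\xi_1,\dots,\xi_s)$ be a random vector with distribution function $F$ and law $P_F$. Let the vectors $q(z),h(z)$ and the matrices $W(z),T(z)$ be affine functions of $z\in R^s$. The recourse cost of a decision $x\in R^n$ is

$$Q(x,z)=\inf\{q(z)^\top y\mid W(z)y=h(z)-T(z)x,\ y\ge0\}.\tag{1}$$

For a nonempty compact set $X\subset R^n$, the two-stage problem reads:

Find
$$\varphi(F)=\inf\{c_0^\top x+\mathsf E_FQ(x,\xi)\mid x\in X\}.\tag{2}$$

Replacing $F$ by the empirical distribution function $F^N$ of an independent sample $\xi^1,\dots,\xi^N$ gives the estimate $\varphi(F^N)$ and a solution set $\mathcal X(F^N)$.

Kaňková [10] studies how the tails of $\xi$ affect the convergence of such estimates (see also [11]). For costs that are Lipschitz in $z$, she states the rate $N^{-\beta}$, $\beta<1/2$, under exponential tails, and slower rates under Pareto tails with possibly different indices. The cost (1) is generally not Lipschitz in $z$. As a step towards it, [10, Proposition 5] bounds the tail of a product of two exponentially tailed variables by $C\exp(-c\sqrt t)$.

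Such products suffice when $W$ is fixed. When $W$ is random, $Q$ is piecewise a ratio of determinants, and its expectation can be infinite even for bounded data (see [9], [21]). The stability theory of Römisch and Wets [17] excludes such singularities by conditions that make $Q$ locally Lipschitz in $z$. The general heavy-tail bounds of [13] and [15] assume second moments of subgradients or Lipschitz moduli. With random recourse these moments may be infinite although (2) is well defined.

We therefore ask which tails a linear program can produce. This is part of the classical distribution problem [2], [9], [16]. Recent work on that problem treats growing dimension [1]. For uniform data, the theory of subanalytic volumes [5] gives tails $t^{-\kappa}(\ln t)^j$ with a rational $\kappa$. This leaves room for $\kappa$ arbitrarily close to 1, and so for arbitrarily slow polynomial rates. Integer exponents are known in particular models, such as condition numbers of fully random problems [4], [6] and instrumental variable estimators [12]. We know of no such result for an arbitrary pattern of fixed and random coefficients.

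We assume that each parameter enters with rank one and that $P_F$ is admissible in the sense of Section 2.1. Theorem 1 classifies the tails of an almost surely finite $Q(x,\xi)$. For normal data, and for independent uniform or exponential data, it leaves no index strictly between 1 and 2. For these data, Theorem 2 characterizes finiteness of the expected recourse geometrically. Theorem 3 turns finiteness on a polytope into a convergence rate.

The proof combines two old devices. The substitution in Lemma 1 is the one behind the Oettli–Prager theorem on interval systems [14]. The coordinates in Proposition 1 are a polyhedral form of Hepp's sectors [8]. Together they express the data and the reciprocal of the objective through monomials *whose exponents are all 0 or 1*. This is the source of the integrality.

## 2 Some Definitions and Auxiliary Assertions

The symbols $c,C$ denote positive constants that may depend on the problem and on $P_F$. We write $a\asymp b$ if $cb\le a\le Cb$; for functions of $t$, $\tau$ or $N$ this refers to large arguments. For $I\subset\{1,\dots,s\}$ we put $u^I=\prod_{k\in I}u_k$ and $\nu(I)=\sum_{k\in I}\nu_k$. We abbreviate $\prod_k(du_k/u_k)$ by $du/u$. An *index interval* is a possibly empty set of consecutive elements of $\{1,\dots,s\}$.

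### 2.1 Admissible Distributions

An *end* is an open interval $J$ with a coordinate $\delta:J\to(0,1)$ of one of the following kinds, where $\ell>0$:

- $J=(a,a+\ell)$ or $(a-\ell,a)$, with $\delta(z)=|z-a|/\ell$;
- $J=(\ell,\infty)$ or $(-\infty,-\ell)$, with $\delta(z)=\ell/|z|$.

In each case $\delta$ extends to a linear fractional map under which $J$ is the whole preimage of $(0,1)$. A *box* is a product of $s$ ends.

A function $\omega$ on $(0,\infty)$ is *thin* if it is positive and nondecreasing, and $\omega(\delta)=O(\delta^\gamma)$ as $\delta\to0$ for every $\gamma$. It has *order* $\rho>0$ if $\omega(\delta)=a\exp(-b\delta^{-\rho})$ with $a,b>0$.

**Definition.** The law $P_F$ is *admissible* if it is carried by finitely many disjoint boxes with the following property. On each box, in the coordinates $\delta=(\delta_1,\dots,\delta_s)$, it has a density $f$ with respect to $d\delta/\delta$ such that

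$$\prod_{i=1}^s\underline\omega_i(\delta_i)\le f(\delta)\le\prod_{i=1}^s\overline\omega_i(\delta_i).\tag{3}$$

Each coordinate $i$ of the box is of one of two types:

- *power type with exponent* $\gamma_i>0$: both $\underline\omega_i$ and $\overline\omega_i$ are positive multiples of $\delta^{\gamma_i}$;
- *thin type*: both functions are thin. The coordinate has order $\rho_i$ if both have that order.

Types, exponents and orders may differ between boxes.

A density bounded above and away from zero on a bounded end has exponent 1. A Pareto density with index $\alpha$ has exponent $\alpha$ at infinity. Independent uniform, triangular, beta, gamma, lognormal, Student and Pareto components give admissible laws.

Every nondegenerate multivariate normal law is also admissible, since its density lies between $ce^{-C\|z\|^2}$ and $Ce^{-c\|z\|^2}$. All its exponents equal 1 and all its orders equal 2.

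### 2.2 Parametrization of Basic Solutions

Put $\bar y=(1,y)$ for $y\in R^l$, and consider

$$V(z)=\sup\{[D(z)\bar y]_0\mid [D(z)\bar y]_r\ge0\text{ for all }r\ge1\},\qquad D(z)=D_0+\sum_{i=1}^sz_ia_ib_i^\top.\tag{4}$$

Here $D_0$ is a fixed matrix, $a_i,b_i$ are fixed vectors, and $y\ge0$ is among the constraints.

A *basis* $B$ is a set of $l$ constraints whose coefficient determinant $\det_B(z)$ is not identically zero. Where $\det_B(z)\ne0$, let $y(z)$ be the point at which these constraints are active. If $V(z)$ is finite, it is attained at such a point for some basis.

**Lemma 1.** For every basis $B$ there exist

- an $s$-dimensional affine space $\mathcal A$, with affine functions $v_i,w_i,L_r$ on it,
- open sets $O\subset\{\det_B\ne0\}$ and $O'\subset\mathcal A$ of full Lebesgue measure,
- a diffeomorphism $\Phi:O\to O'$ with rational components,

such that, for $z\in O$ and $p=\Phi(z)$, we have $v_i(p)\neq0$ and

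$$z_i=\frac{w_i(p)}{v_i(p)}\quad(1\le i\le s),\qquad [D(z)\bar y(z)]_r=L_r(p)\quad(r\ge0).\tag{5}$$

*Proof.* Let $I$ be the set of $i$ for which the rational function $b_i^\top\bar y(z)$ is not identically zero. On the space of pairs $(y,w)\in R^l\times R^s$ define

$$v_i=b_i^\top\bar y\ \ (i\in I),\qquad v_i=1\ \ (i\notin I),\qquad L=D_0\bar y+\sum_{i\in I}w_ia_i.$$

Let $O$ be the set on which $\det_B(z)$ and all $v_i(y(z))$ are nonzero. It is open and of full measure. Put $\Phi(z)=(y(z),w(z))$ with $w_i(z)=z_iv_i(y(z))$. Then (5) holds.

Let $\mathcal A$ be the affine hull of $\Phi(O)$. The affine identities $L_r=0$ for $r\in B$, and $b_i^\top\bar y=0$ for $i\notin I$, hold on $\Phi(O)$ and hence on $\mathcal A$. Define $\Psi=(w_i/v_i)_{i=1}^s$ and

$$O'=\{p\in\mathcal A\mid v_i(p)\ne0\text{ for all }i,\ \det\nolimits_B(\Psi(p))\ne0\}.$$

Then $\Phi(O)\subset O'$, and $\Psi\circ\Phi$ is the identity.

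Conversely, let $p=(y,w)\in O'$ and $z=\Psi(p)$. The identities on $\mathcal A$ give $D(z)\bar y=L(p)$, and they show that the components of this vector indexed by $B$ vanish. Since $\det_B(z)\ne0$, we get $y=y(z)$. Thus $z\in O$ and $p=\Phi(z)$.

So $\Phi$ is a diffeomorphism onto the nonempty open set $O'$, and $\dim\mathcal A=s$. Clearing denominators shows that $\mathcal A\setminus O'$ is the zero set of a nonzero polynomial. It therefore has measure zero. □

**Proposition 1.** Fix the program (4) and a box. There are finitely many pairs of smooth maps $z(u),\varepsilon(u)$ on $(0,1)^s$, called *sectors*, with $z(u)$ in the box and with the following properties.

1. There are index intervals $I_0,\dots,I_s$ such that
$$\varepsilon(u)=\theta_0(u)u^{I_0},\qquad \delta_i(z_i(u))=\theta_i(u)u^{I_i}\quad(1\le i\le s).\tag{6}$$
Each $\theta_i$ is a ratio of polynomials that are positive on $[0,1]^s$.
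2. On an open subset of $(0,1)^s$ of full measure, $z(u)$ is injective with nonzero Jacobian, $\varepsilon(u)$ is a rational function of $z(u)$, and $V(z(u))\ge1/\varepsilon(u)$.
3. Almost every $z$ in the box with $1<V(z)<\infty$ equals $z(u)$ for some sector and some $u$ with $V(z)=1/\varepsilon(u)$.

*Proof.* Fix a basis, apply Lemma 1, and identify $\mathcal A$ with $R^s$. Since $\delta_i$ is linear fractional, (5) gives $\delta_i=\lambda_i/\mu_i$ with linearly independent affine functions $\lambda_i,\mu_i$ of $p$. The condition $0<\delta_i<1$ means $0<\lambda_i<\mu_i$, possibly after changing the signs of both functions. Put $\lambda_0=1$ and $\mu_0=L_0$.

For each choice of these signs and each closed orthant, let $\Pi$ be the part of the orthant on which

$$0\le\lambda_i\le\mu_i\quad(0\le i\le s),\qquad L_r\ge0\quad(r\ge1).$$

Discard the polyhedra with empty interior. Homogenize the inequalities defining $\Pi$, using $\lambda_0$ as the new coordinate. This gives a pointed polyhedral cone $\mathcal C\subset R^{s+1}$ of full dimension, whose section $\lambda_0=1$ is $\Pi$. The functions $\lambda_i,\mu_i$ become nonzero linear forms, nonnegative on $\mathcal C$.

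Choose a point in the relative interior of every nonzero face of $\mathcal C$. A complete flag of faces $\mathcal C_0\subset\dots\subset\mathcal C_s=\mathcal C$, with $\dim\mathcal C_k=k+1$, gives linearly independent points $e_0,\dots,e_s$. The cones spanned by these systems form the barycentric subdivision of $\mathcal C$. For each flag put

$$U_0=1,\quad U_k=u_1\cdots u_k,\quad U_{s+1}=0,\qquad e(u)=\sum_{k=0}^s(U_k-U_{k+1})e_k.$$

For $u\in(0,1)^s$, the point $e(u)$ is interior to $\mathcal C$. The map $p(u)=e(u)/\lambda_0(e(u))$ is a diffeomorphism onto an open subset of $\Pi$. As the flag varies, these subsets cover $\Pi$ up to a null set. Define the sector by

$$\delta_i(z_i(u))=\frac{\lambda_i(e(u))}{\mu_i(e(u))},\qquad\varepsilon(u)=\frac{\lambda_0(e(u))}{\mu_0(e(u))}.$$

Let $\lambda$ be a nonzero linear form that is nonnegative on $\mathcal C$. If $\lambda(e_k)=0$, then $\lambda$ vanishes on all of $\mathcal C_k$. Hence there is an index $k(\lambda)$ such that $\lambda(e_k)>0$ exactly for $k\ge k(\lambda)$. The quotient $\lambda(e(u))/U_{k(\lambda)}$ is a polynomial. Its values are convex combinations of these positive numbers, so it is positive on $[0,1]^s$.

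The inequality $\lambda_i\le\mu_i$ gives $k(\mu_i)\le k(\lambda_i)$. Thus (6) holds with $I_i=\{k\mid k(\mu_i)<k\le k(\lambda_i)\}$.

Whenever $p(u)\in O'$, we have $z(u)=\Phi^{-1}(p(u))$. By (5), the basic solution at $z(u)$ is then feasible, with objective value $L_0(\Phi(z(u)))=1/\varepsilon(u)$. This proves assertion 2.

For assertion 3, take an optimal basis at $z$. Outside a null set, $z$ belongs to the set $O$ of this basis. Then $\Phi(z)$ satisfies the inequalities of one of the polyhedra and, outside a further null set, has the form $p(u)$. □

### 2.3 An Auxiliary Series

**Lemma 2.** Let $I_0$ and $I_i$, $i\in\mathcal T$, be finitely many index intervals, and put $H=\bigcup_{i\in\mathcal T}I_i$. Let the functions $\omega_i$ be thin. Let $A\in[0,\infty)^s$ satisfy $A_k>0$ for $k\notin H$. Summing over vectors $\nu$ of nonnegative integers, put

$$S(\tau)=\sum_{\nu(I_0)\ge\tau}2^{-A\cdot\nu}\prod_{i\in\mathcal T}\omega_i(2^{-\nu(I_i)}).\tag{7}$$

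(a) If $I_0=\emptyset$, then $S(\tau)=0$ for $\tau>0$.

(b) If $\emptyset\ne I_0\subset H$, then $0<S(\tau)=O(2^{-\gamma\tau})$ for every $\gamma$. If each $\omega_i$ has an order $\rho_i$, then $-\ln S(\tau)\asymp2^{\tau/d}$, where
$$d=\min\Big\{\sum_{i\in\mathcal S}1/\rho_i\ \Big|\ \mathcal S\subset\mathcal T,\ I_0\subset\bigcup_{i\in\mathcal S}I_i\Big\}.$$

(c) If $I_0\not\subset H$, let the minimum $\kappa=\min_{k\in I_0\setminus H}A_k$ be attained $j+1$ times. Then $S(\tau)\asymp\tau^j2^{-\kappa\tau}$.

*Proof.* Part (a) is clear.

For (c), use $\omega_i(\delta)\le C\delta^{\kappa+1}$. The summand is then at most $C2^{-A'\cdot\nu}$, where all $A'_k$ are positive and $A'_k\ge\kappa$ on $I_0$, with equality exactly $j+1$ times. The terms with $\nu(I_0)=m$ therefore total at most $C(m+1)^j2^{-\kappa m}$. Among them, the terms supported on the $j+1$ minimizers total $c\binom{m+j}{j}2^{-\kappa m}$. Summation over $m\ge\tau$ proves (c).

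The first assertion of (b) follows in the same way from $\omega_i(\delta)\le C\delta^{\gamma+1}$.

Suppose now that the orders exist, and let $\mathcal S$ attain $d$. If $\nu(I_0)\ge\tau$, then $\sum_{i\in\mathcal S}\nu(I_i)\ge\tau$. Hence $\rho_i\nu(I_i)\ge\tau/d$ for some $i$. The square root of the product in (7) is thus at most $C\exp(-c2^{\tau/d})$. The series with the remaining square root converges, which gives the upper bound on $S$.

For the lower bound, the incidence matrix of a family of intervals is totally unimodular [18, Chapter 19]. So $d$ is also the value of the fractional covering problem. Duality gives a real vector $\nu^*\ge0$ with $\nu^*(I_0)=d$ and $\nu^*(I_i)\le1/\rho_i$ for all $i\in\mathcal T$. The single term with $\nu_k=\lceil\tau\nu_k^*/d\rceil$ is at least $c2^{-C\tau}\exp(-C2^{\tau/d})$. □

## 3 Main Results

We use the following assumptions.

**A.1** For every $i$, the coefficient of $z_i$ in
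$$\begin{pmatrix}0&0&q(z)^\top\\-h(z)&T(z)&W(z)\end{pmatrix}$$
is a matrix of rank at most one.

**A.2** The law $P_F$ is admissible.

**A.3** The set $X$ lies in a polytope $K$ such that $\mathsf E_F|Q(x,\xi)|<\infty$ for all $x\in K$. The sample is independent.

Assumption A.1 holds whenever $\xi$ lists any selection of entries of $q,W,h,T$ and the other entries are fixed. It also allows a parameter to scale an otherwise fixed row or column.

### 3.1 Tails of the Recourse Cost

**Theorem 1.** Let A.1 and A.2 hold, and let $x$ be such that $Q=Q(x,\xi)$ is finite almost surely. Let $\pi(t)$ be one of $P\{Q>t\}$, $P\{Q<-t\}$, $P\{|Q|>t\}$. Exactly one of the following holds.

(a) $\pi(t)=0$ for large $t$.

(b) $0<\pi(t)=O(t^{-\gamma})$ for every $\gamma$. If all thin coordinates have orders, then
$$-\ln\pi(t)\asymp t^{1/d},\qquad d=\sum_{i\in\mathcal S}\frac1{\rho_i},$$
for a nonempty set $\mathcal S$ of thin coordinates of one box.

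(c) $\pi(t)\asymp t^{-\kappa}(\ln t)^j$, where $j\in\{0,\dots,s-1\}$ and
$$0<\kappa=m+\sum_{i\in\mathcal S}\gamma_i\tag{8}$$
for an integer $m\ge0$ and a possibly empty set $\mathcal S$ of power coordinates of one box.

*Proof.* The function $-Q(x,\cdot)$ has the form (4). Wherever $Q(x,z)$ is finite, it equals the value of the dual program. This too has the form (4) once its free variables are split into nonnegative parts. These reformulations only transpose the data matrix, multiply it by fixed matrices and append fixed rows, so they preserve the rank condition.

A finite sum of functions of types (a), (b), (c) is again of one of these types. It is therefore enough to treat $P\{V(\xi)>t\}$ for an almost surely finite $V$.

For each sector of each box put
$$\pi_*(t)=P\{\xi\in z(\{u\mid\varepsilon(u)<1/t\})\}.$$
By Proposition 1, for $t\ge1$ the probability $P\{V(\xi)>t\}$ lies between the maximum and the sum of the finitely many $\pi_*(t)$. So it suffices to treat one sector.

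By (6),
$$\det\Big(\frac{\partial\ln\delta_i}{\partial\ln u_k}\Big)=\det\Big(1_{\{k\in I_i\}}+u_k\frac{\partial\ln\theta_i}{\partial u_k}\Big).$$
This is a polynomial $g$ divided by a polynomial that is positive on $[0,1]^s$. By assertion 2 of Proposition 1, $g\not\equiv0$ and we may change variables:

$$\pi_*(t)\asymp\int_{\{\varepsilon(u)<1/t\}}f(\delta(z(u)))\,|g(u)|\,\frac{du}u.\tag{9}$$

The constants in (9) hold for all $t>0$.

Divide the cube into the cells $2^{-\nu_k-1}<u_k\le2^{-\nu_k}$. Uniformly over the cells, $\varepsilon\asymp2^{-\nu(I_0)}$ and $\delta_i\asymp2^{-\nu(I_i)}$. Rescale each cell to $[1/2,1]^s$ and use the equivalence of norms on polynomials of bounded degree. This gives

$$\int_{\text{cell }\nu}|g(u)|\frac{du}u\asymp\sum_\sigma2^{-\sigma\cdot\nu},\tag{10}$$

where $\sigma$ runs over the exponent vectors of the monomials of $g$.

Let $\mathcal T$ be the set of thin coordinates and $H=\bigcup_{i\in\mathcal T}I_i$. For each $\sigma$ put

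$$A_k=\sigma_k+\sum_{i\text{ of power type},\ k\in I_i}\gamma_i.\tag{11}$$

Let $\underline S_\sigma$ and $\overline S_\sigma$ be the series (7) formed with the functions $\underline\omega_i(\cdot/C)$ and $\overline\omega_i(C\,\cdot)$. Relations (3), (9) and (10) yield

$$c\sum_\sigma\underline S_\sigma(\log_2t+C)\le\pi_*(t)\le C\sum_\sigma\overline S_\sigma(\log_2t-C).$$

Taking $t$ small and using $\pi_*\le1$, we obtain $\underline S_\sigma(0)<\infty$. This forces $A_k>0$ for $k\notin H$, since otherwise the terms supported on $\{k\}$ would have an infinite sum.

Lemma 2 thus applies. For each $\sigma$, it assigns the same type and the same parameters to the upper and the lower series. Formula (8) follows from (11). □

**Corollary 1.** Let A.1 hold, let $\xi$ be nondegenerate normal, and let $Q(x,\xi)$ be finite almost surely. Then each tail $\pi$ satisfies one of the following:

- $\pi(t)=0$ for large $t$;
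- $-\ln\pi(t)\asymp t^{2/k}$ with $k\in\{1,\dots,s\}$;
- $\pi(t)\asymp t^{-\kappa}(\ln t)^j$ with integers $\kappa\ge1$ and $0\le j<s$.

### 3.2 Finiteness of the Expected Recourse

For fixed $x$, let $\Sigma$ be the set of points of $R^s$ that have no neighbourhood on which $Q(x,\cdot)$ is $P_F$-essentially bounded. We use the dimension theory of semialgebraic sets [3], with $\dim\emptyset=-1$.

**Theorem 2.** Let the assumptions of Theorem 1 hold. Suppose that all bounded ends have exponent 1 and all unbounded ends are thin. This covers nondegenerate normal laws and independent uniform or exponential components. Then $\Sigma$ is semialgebraic, and:

1. The tail of $|Q(x,\xi)|$ is of type (c) exactly when $\Sigma\ne\emptyset$. Its index is then an integer $\kappa\ge s-\dim\Sigma$.
2. The following conditions are equivalent:
   - $\mathsf E_F|Q(x,\xi)|<\infty$;
   - $\dim\Sigma\le s-2$;
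   - $P\{|Q(x,\xi)|>t\}=O(t^{-2}(\ln t)^{s-1})$.

*Proof.* Consider the sectors for both tails. In each of them, $z(u)$ extends smoothly to the set of $u\in[0,1]^s$ with $u^H>0$. For $k\in I_0\setminus H$, let $\Gamma_k$ be the part of this set on which $u_k=0$.

We claim that $\Sigma$ is the union of all the sets $z(\Gamma_k)$. Near a point of $\Gamma_k$, the function $\varepsilon$ is arbitrarily small, and open subsets of a sector have images of positive probability. Hence $z(\Gamma_k)\subset\Sigma$.

Conversely, let $z^*\in\Sigma$. By assertion 3 of Proposition 1, some sector contains a sequence along which $z(u)\to z^*$ and $\varepsilon(u)\to0$. A limit point of this sequence has $u^H>0$, because $z(u)$ stays bounded. It also has $u^{I_0}=0$, so it belongs to some $\Gamma_k$.

The claim shows that $\Sigma$ is semialgebraic, and that it is nonempty exactly in case (c).

Let $\kappa_k$ be the minimum of (11) over $\sigma$. It is an integer, and $\kappa$ is the least $\kappa_k$ over all sectors and all $k\in I_0\setminus H$. By (6) and the definition of $g$, the determinant $\det(\partial z/\partial u)$ vanishes along $\Gamma_k$ to order exactly $\kappa_k-1$.

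The dimension $d_k$ of $z(\Gamma_k)$ is the generic rank of $z$ restricted to $\Gamma_k$. The full Jacobian matrix has rank at most $d_k+1$ there, so its determinant vanishes to order at least $s-1-d_k$. Hence $\kappa_k\ge s-d_k$, which proves assertion 1.

For assertion 2, it remains to show that $d_k=s-1$ implies $\kappa_k=1$. Write $\varepsilon=(\psi_1/\psi_2)\circ z$ with coprime polynomials $\psi_1,\psi_2$. Their common zeros have dimension at most $s-2$. We may thus choose a relatively interior point $u^*\in\Gamma_k$ at which the restricted rank is $s-1$ and $z(u^*)$ is not a common zero.

The identity $\psi_1\circ z=\varepsilon\,(\psi_2\circ z)$ gives $\psi_1(z(u^*))=0$. So $\psi_2(z(u^*))\ne0$, and $\psi_1/\psi_2$ is smooth at $z(u^*)$. By (6), $\partial\varepsilon/\partial u_k\ne0$ at $u^*$, while all other partial derivatives of $\varepsilon$ vanish there. By the chain rule, $\partial z/\partial u_k$ is not in the span of the other $s-1$ columns. The Jacobian is therefore nonzero at $u^*$, and $\kappa_k=1$. □

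### 3.3 Convergence Rate

Under A.1–A.3, let $\mathcal V$ consist of the vertices of $K$ and their arithmetic mean $\bar x$. Among the tails of $|Q(x,\xi)|$, $x\in\mathcal V$, that are of type (c), take the heaviest, and call its parameters $\kappa,j$. If there is none, put $\kappa=\infty$. Assumption A.3 implies $\kappa>1$. Define

$$r_N=\begin{cases}N^{-(1-1/\kappa)}(\ln N)^{j/\kappa},&1<\kappa<2,\\ N^{-1/2}(\ln N)^{(j+1)/2},&\kappa=2,\\ N^{-1/2},&\kappa>2,\end{cases}$$

$$\Delta_N=\sup_{x\in K}|\mathsf E_{F^N}Q(x,\xi)-\mathsf E_FQ(x,\xi)|.$$

**Theorem 3.** Let A.1–A.3 hold. Then, for $N\ge2$,
$$\mathsf E|\varphi(F^N)-\varphi(F)|\le\mathsf E\Delta_N\le Cr_N.$$
Every element of $\mathcal X(F^N)$ is $2\Delta_N$-optimal in (2). If $\kappa\le2$, then $\mathsf E\Delta_N\asymp r_N$.

*Proof.* The comparisons with $\Delta_N$ are immediate, so we estimate $\mathsf E\Delta_N$.

For $P_F$-almost every $z$, the function $Q(\cdot,z)$ is finite at the vertices of $K$. It is then finite, convex and polyhedral on $K$. In particular, $\Delta_N$ is measurable.

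Let $K$ have $M$ vertices $v$, and write $x\in K$ as a convex combination $\sum_v\lambda_vv$. Then
$$\bar x=\frac1Mx+\sum_v\frac{1-\lambda_v}Mv.$$
Convexity gives
$$MQ(\bar x,z)-(M-1)\max_vQ(v,z)\le Q(x,z)\le\max_vQ(v,z).$$
Thus $G(z)=2M\max_{x\in\mathcal V}|Q(x,z)|$ is an envelope of the family $\{Q(x,\cdot)\}_{x\in K}$. By Theorem 1, its tail has order $t^{-\kappa}(\ln t)^j$, or decreases faster than every power if $\kappa=\infty$.

The set $\{(x,z,t)\mid t<Q(x,z)\}$ is semialgebraic. The subgraphs of the functions $Q(x,\cdot)$ therefore form a Vapnik–Chervonenkis class [19]. For such a class, the expected uniform deviation is at most $CN^{-1/2}$ times the $L_2$ norm of an envelope [20, Theorems 2.6.7 and 2.14.1]. The underlying covering bound holds for all probability measures, so the same constant applies after multiplication by $1_{\{G\le\tau\}}$. Consequently,

$$\mathsf E\Delta_N\le CN^{-1/2}\big(\mathsf E\,G^21_{\{G\le\tau\}}\big)^{1/2}+2\,\mathsf E\,G1_{\{G>\tau\}}.$$

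We now choose $\tau$.

- If $\kappa>2$, let $\tau\to\infty$.
- If $\kappa=2$, take $\tau=N$. The two expectations are $O((\ln N)^{j+1})$ and $O(N^{-1}(\ln N)^j)$.
- If $\kappa<2$, take $\tau=Nr_N$. The two expectations are $O(\tau^2/N)$ and $O(\tau/N)$.

In each case the upper bound follows.

For the lower bound, take the point $x\in\mathcal V$ with the heaviest tail, and put $\eta_i=Q(x,\xi^i)-\mathsf E_FQ(x,\xi)$. The Marcinkiewicz–Zygmund inequality gives

$$N\,\mathsf E\Delta_N\ge\mathsf E\Big|\sum_{i=1}^N\eta_i\Big|\ge c\,\mathsf E\Big(\sum_{i=1}^N\eta_i^2\Big)^{1/2}.\tag{12}$$

If $\kappa<2$, then $P\{|\eta_1|>Nr_N\}\asymp1/N$. Hence $\max_i|\eta_i|>Nr_N$ with probability bounded away from zero.

If $\kappa=2$, the sum $\sum_i\min(\eta_i^2,N)$ has mean of order $N(\ln N)^{j+1}$. Its variance is at most $N$ times its mean. By Chebyshev's inequality, it exceeds half its mean with probability tending to one.

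In both cases the right side of (12) is at least $cNr_N$ for large $N$. □

**Corollary 2.** Let A.1–A.3 hold, and let all exponents $\gamma_i$ be at least 1. Let $\alpha$ be the smallest exponent in $(1,2)$, with $\alpha=2$ if there is none. Then, for $t>0$,
$$P\{N^\beta|\varphi(F^N)-\varphi(F)|>t\}\longrightarrow0\qquad\text{for every }\beta<1-1/\alpha.$$
If $\alpha=2$, then moreover
$$\mathsf E|\varphi(F^N)-\varphi(F)|\le CN^{-1/2}(\ln N)^{s/2},\qquad N\ge2.\tag{13}$$
In that case, for each fixed $x\in K$ with nonconstant $Q(x,\xi)$, the Student statistic for the mean $\mathsf E_FQ(x,\xi)$ is asymptotically standard normal.

*Proof.* A number of the form (8) can lie in $(1,2)$ only if it is a single exponent $\gamma_i$. Since $\kappa>1$, we get $\kappa\ge\alpha$. The rates follow from Theorem 3, the bound $j\le s-1$ and Markov's inequality.

If $\alpha=2$, then $Q=Q(x,\xi)$ either has finite variance or has tail of order $t^{-2}(\ln t)^j$ for some $j$. In the latter case,
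$$\frac{t^2P\{|Q|>t\}}{\mathsf E\,Q^21_{\{|Q|\le t\}}}=O(1/\ln t).$$
In both cases $Q$ lies in the domain of attraction of the normal law. This implies asymptotic normality of the Student statistic [7]. □

**Remark.** The upper bound in Theorem 3 depends on the law only through the tail of $G$. It therefore also holds for every law that has a bounded density with respect to $P_F$, whatever its dependence structure.

## 4 Special Cases and Limits of the Results

In the examples, $Q$ does not depend on $x$. Thus $\varphi(F^N)-\varphi(F)$ is the error of a sample mean, and the proof of Theorem 3 gives its exact order when $1<\kappa\le2$. Free variables and absolute values are removed in the usual way, which preserves the rank condition.

### 4.1 All the Normal Tail Types Occur

Split the parameters into nonempty groups $S_1,\dots,S_\kappa$ and consider
$$Q(z)=\min\Big\{\sum_r|y_r|\ \Big|\ \sum_rz^{S_r}y_r=1\Big\}=\frac1{\max_r|z^{S_r}|}.$$
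Each product is generated by a chain of equations $y'=z_iy$, so A.1 holds. For independent standard normal parameters,
$$P\{Q>t\}\asymp t^{-\kappa}(\ln t)^{s-\kappa}.$$
As $s$ varies, every pair of integers $\kappa\ge1$, $j\ge0$ occurs. A single chain can also produce $Q=|z_1\cdots z_k|$, whose tail has logarithm of order $-t^{2/k}$.

Now take one group and independent parameters with density $2z$ on $(0,1)$. Then $\ln Q$ has a gamma distribution, and $P\{Q>t\}\asymp t^{-2}(\ln t)^{s-1}$. Hence the logarithmic power in (13) cannot be lowered under the assumptions of Corollary 2.

### 4.2 The Rank Condition Cannot Be Dropped

Let $\xi_1,\xi_2$ be independent standard normal variables, and let
$$Q(z)=\min\{|y_1|+|y_2|\mid z_1y_1+z_2y_3=1,\ y_3=z_2y_2\}=\frac1{\max(|z_1|,z_2^2)}.$$
Here $z_2$ enters with rank two. The tail has order $t^{-3/2}$. So the mean is finite, but the mean error has order $N^{-1/3}$. Using $z_2$ in a chain of length $k\ge2$ gives the index $1+1/k$ and the rate $N^{-1/(k+1)}$.

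### 4.3 The Index Need Not Be a Codimension

With the same two normal variables, consider
$$\max\{y_0\mid|y_1|+|y_2|\le1,\ y_1=z_1y_0,\ y_1=z_2(y_0+y_2)\}=\frac1{|z_1|+|z_1/z_2-1|}.$$
Both parameters enter with rank one, and $\Sigma=\{0\}$. Up to constants, the value exceeds $t$ on the region $|z_1|<1/t$, $|z_2-z_1|<|z_1|/t$. Hence $\kappa=3$, although $s=2$. The inequality in Theorem 2 can thus be strict, and the tube-volume argument used for condition numbers [6] does not explain the integrality.

### 4.4 Multivariate Pareto and Student Distributions

The multivariate Pareto distribution of the first kind, discussed in [10], and the multivariate Student distribution have dependent extremes. They fall outside A.2, but Proposition 1 still applies.

**Proposition 2.** Let A.1 hold, and let $Q(x,\xi)$ be finite almost surely. Suppose that $P_F$ is carried by a product of intervals, on which its density is comparable to $(1+\|z\|)^{-\alpha-s}$, $\alpha>0$. Then each tail either vanishes eventually or equals $t^{-\kappa+o(1)}$. Here $\kappa$ is a positive integer, or $\kappa=(\alpha+m)/k$ with integers $m\ge0$ and $1\le k\le s$.

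*Proof.* Split the support into boxes. In a sector, let $\mathcal T$ index the unbounded ends. Put $H=\bigcup_{i\in\mathcal T}I_i$ and $M(\nu)=\max_{i\in\mathcal T}\nu(I_i)$, with $\max\emptyset=0$. Relations (9) and (10) reduce the tail to finitely many series
$$\sum_{\nu(I_0)\ge\tau}2^{-E(\nu)},\qquad E(\nu)=A\cdot\nu+(\alpha+s)M(\nu),$$
where $\tau=\log_2t+O(1)$, and $A$ is an integer vector independent of $\alpha$.

The unrestricted series converge for every $\alpha>0$, because $(1+\|z\|)^{-\alpha-s}$ is integrable. Hence, for every $\alpha>0$, we have $E(v)>0$ at each nonzero integer vector $v\ge0$.

Call $v$ a *generator* if it is a unit vector supported outside $H$, or a 0–1 vector supported in $H$ with $M(v)=1$. By total unimodularity, the polytope
$$\{\nu\in R^H\mid\nu\ge0,\ \nu(I_i)\le1\text{ for }i\in\mathcal T\}$$
has 0–1 vertices. So every $\nu\ge0$ is a nonnegative combination of generators in which those of the second kind have total weight $M(\nu)$. The function $E$ is additive along this decomposition.

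If $I_0=\emptyset$, the series vanishes for $\tau>0$. Otherwise let $\kappa$ be the least ratio $E(v)/v(I_0)$ over generators with $v(I_0)>0$. Then $E(\nu)\ge\kappa\nu(I_0)$ and $E(\nu)\ge c\sum_k\nu_k$. The series is therefore $O(2^{-(1-\eta)\kappa\tau})$ for every $\eta\in(0,1)$. A suitable multiple of a minimizing generator gives the lower bound $c2^{-\kappa\tau}$.

For a generator of the first kind, $E(v)$ is a positive integer and $v(I_0)\le1$. For one of the second kind, $E(v)=\alpha+m$ with an integer $m$, and $v(I_0)\le s$. Positivity for every $\alpha>0$ gives $m\ge0$. □

Denominators do occur: the product of the two components of a bivariate Pareto vector has index $\alpha/2$.

## 5 Conclusion

Under the rank-one condition and an admissible law, a Pareto index of an almost surely finite linear program is an integer plus a sum of exponents of its data. If all these exponents are at least 1, optimization creates no new index between 1 and 2. For thin-tailed data such as normal, uniform or exponential coefficients, the rates $N^{-\beta}$, $\beta<1/2$, considered in [10] therefore hold with random recourse as soon as the expected recourse is finite on a polytope containing $X$.

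Our constants depend on the problem. We have not treated programs that are infeasible or unbounded with positive probability, and we do not know whether the finite part of their value obeys (8).
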